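\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\mcP}{\mathcal P}
\newcommand{\Law}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}

\title{Universal Efficiency of the Exponential Mechanism with Applications to Nonparametric Models and Functional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism usually adds noise as large as the sampling error. We show that this loss can be avoided for arbitrary estimators of arbitrary, possibly infinite dimensional, parameters. We assume only that the data distribution can be estimated privately and consistently in the sense of likelihood ratios. Then three statements hold under pure Differential Privacy (DP), for every fixed budget $\ep$. Every statistic with a limit law has an $\ep$-DP version with the same limit law, at the same rate and sample size. Every estimator of a parameter in a compact subset of a Hilbert space has an $\ep$-DP version with at most $1+o(1)$ times its mean squared error at every distribution, up to a remainder that is negligible in our applications. A tight statistic can be released with negligible noise if and only if, on typical databases, it is insensitive to a bounded number of records. We also prove that our assumption is necessary and sufficient for one mechanism to match, at vanishing extra budget, every private mechanism tuned to the true distribution. We apply the results to H\"older densities of any smoothness, where we find the sharp threshold for a vanishing budget, and to functional principal components. The mechanisms are not claimed to be computationally efficient.
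\end{abstract}

\section{Introduction}

Differential Privacy \citep{dmns} limits what a published analysis can reveal about any one record. A statistician's first question is how much accuracy this costs. The best possible answer is that, with a fixed budget and a large sample, it costs nothing: the private estimator has the same limiting distribution and the same risk as the estimator one would have used anyway. Results of this kind are known for asymptotically normal estimators in fixed dimension, and for particular infinite dimensional estimators treated one at a time.

The \emph{exponential mechanism} \citep{mt} is a natural candidate for a general theory, since it needs only an objective function and a base measure. \citet{akrs} proved a central limit theorem for it in Euclidean and Hilbert spaces. They found that for smooth, strongly concave objectives its noise has the same order as the sampling error. They closed with two questions. Which objective functions give asymptotically negligible noise? And can the base measure, which matters greatly in their functional principal component analysis (FPCA), be learned within the private procedure?

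In this paper we answer both questions at the level of existence, for a large class of models. We call a model \emph{locatable} if some private estimator of the true distribution has likelihood ratio $1+o(1)$ against it, outside a set of probability $o(1/n)$. The $o(1)$ may vanish arbitrarily slowly. For example, every compact set of continuous positive densities on a cube is locatable. For locatable models and every fixed $\ep>0$ we prove the following.
\begin{enumerate}
\item \emph{Every limit theorem survives.} For any statistic $T_n$ in a separable Banach space and any rate $a_n$, there is an $\ep$-DP $\tilde T_n$ such that $a_n(\tilde T_n-g(\theta))$ has the same limit law as $a_n(T_n-g(\theta))$, at every $\theta$ where the latter converges. The limit need not be Gaussian, and $T_n$ need not be regular or have finite sensitivity.
\item \emph{Every risk function survives.} In a Hilbert space, the mean squared error of any estimator is matched within a factor $1+o(1)$ at all $\theta$ simultaneously, up to an explicit remainder. Where the remainder is negligible, exact minimax constants and adaptivity are inherited.
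\item \emph{Negligible noise has an exact criterion.} If $a_n(T_n-g(\theta))$ is tight, one can achieve $a_n(\tilde T_n-T_n)\to0$ in probability if and only if $T_n$ is stable under a bounded number of changes to a typical database.
\item \emph{Tuning is free.} With $o(1)$ extra budget, one mechanism does as well as the best private mechanism designed with knowledge of $\theta$. This property holds \emph{if and only if} the model is locatable.
\end{enumerate}
The precise statements are Theorems \ref{thm:finite}, \ref{thm:main} and \ref{thm:iff}. Privacy holds for all databases; the model is needed only for accuracy.

The objective function is a log-likelihood, centered at a private pilot estimate and clipped. Its sensitivity tends to zero, so a growing number of draws is affordable. For every base measure, these draws are close in total variation to exact posterior draws. A posterior draw has the same joint law with the data as the true parameter, and so it can stand in for the truth. Finally, the minimax theorem chooses a distribution over base measures that turns this Bayesian guarantee into one valid at every $\theta$.

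{\bfseries Related Work: }The closest general result is that of \citet{smith}, who preserves the limit law of asymptotically normal estimators in low dimension, under conditions on their bias and moments. The finite dimensional obstruction of \citet{akrs} is avoided by \citet{kng} with a different objective, and by \citet{cca} under Gaussian DP. In infinite dimensions, \citet{mrs} and \citet{lr} obtain negligible noise for smoothed mean functions, under approximate and pure DP respectively. \citet{cdmm} compete with the Bayes estimator in problems with Gaussian priors. Most nonparametric work determines rates for one task at a time \citep[e.g.][]{wz,xly,kim}. We know of no earlier theorem that preserves the limit law or the exact risk of an arbitrary estimator in a nonparametric model.

Our ingredients have precedents. Posterior sampling with a bounded log-likelihood is private \citep{dnmr,wfs}. For parametric models with log-likelihood bounded by $B$, \citet{wfs} show that it inflates the variance by $1+4B/\ep$, and they leave nonparametric models to future work. Private localization appears in \citet{bst}, clipped likelihood ratios in \citet{ckmsu}, and minimax duality for private learning in \citet{fx}. Our information inequality is the pinning argument of \citet{mont} and \citet{rt}. Releasing a stable statistic goes back to \citet{dl}; we use an inverse sensitivity score, as in \citet{ad}. Reductions from replicability to privacy \citep{stable} are related in spirit, but they enlarge the sample and give approximate DP.

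{\bfseries Organization: }Section \ref{s:dp} gives the background and defines locatable models. Section \ref{s:exp} constructs the mechanisms and proves the main results, and Section \ref{s:nec} proves the converse. Sections \ref{s:np} and \ref{s:pca} treat nonparametric models and FPCA. Section \ref{s:disc} discusses limitations.

\section{Differential Privacy}\label{s:dp}

Records lie in a Polish space $\mcX$. We write $d_H$ for the Hamming distance on $\mcX^n$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. A \emph{mechanism} is a Markov kernel from $\mcX^n$ to a measurable space.

\begin{defn}[Differential Privacy: \citealp{dmns}]
A mechanism $M$ is $\ep$-DP if $\Pr(M(x)\in B)\le e^{\ep}\Pr(M(x')\in B)$ for all measurable $B$ whenever $d_H(x,x')=1$.
\end{defn}

We use the following standard facts \citep{dr}. At Hamming distance $s$ the factor is $e^{s\ep}$ (group privacy). Budgets add under adaptive composition. Postprocessing and data-independent mixing preserve $\ep$-DP. Adding independent Laplace noise of scale $\Delta/\ep$ to a vector of $\ell_1$ sensitivity $\Delta$ is $\ep$-DP.

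\begin{prop}[Exponential Mechanism: \citealp{mt}]\label{prop:em}
Let $\nu$ be a nonzero measure on a set of $N$ points, and suppose $|\xi_x(b)-\xi_{x'}(b)|\le\Delta$ whenever $d_H(x,x')=1$. Drawing $b$ with probability proportional to $\nu(b)\exp\{\ep\xi_x(b)/(2\Delta)\}$ is $\ep$-DP. If $\nu$ is uniform, then $\xi_x(b)\le\max\xi_x-s$ with probability at most $Ne^{-\ep s/(2\Delta)}$.
\end{prop}

A \emph{model} is a family $\mcP=\{P_\theta:\theta\in\Theta\}$ of distributions on $\mcX$ that is totally bounded in total variation. The parameter need not be identifiable. Under $\Pr_\theta$, $\E_\theta$ and the law $\Law_\theta$, the database is $X\sim P_\theta^n$. In asymptotic statements the model, the record space and the output space may all depend on $n$.

\begin{defn}[Closeness]
We write $P\approx_{\eta,\delta}R$ if $P(A)\le e^\eta R(A)+\delta$ and $R(A)\le e^\eta P(A)+\delta$ for all measurable $A$.
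\end{defn}

This holds if the densities satisfy $|\log(p/r)|\le\eta$ outside a set of probability at most $\delta$ under both measures.

\begin{defn}[Locatable Models]
An \emph{$(\ep_0,\eta,\delta,\beta)$-pilot} for $\mcP$, where $\eta>0$, is an $\ep_0$-DP mechanism that outputs one of finitely many distributions $\hat R$ on $\mcX$ and satisfies
\[
\Pr\nolimits_\theta(P_\theta\approx_{\eta,\delta}\hat R)\ge1-\beta\qquad\text{for all }\theta\in\Theta.
\]
Its \emph{error} is $\tau=\beta+\exp(2e^{\ep_0}n\delta)-1$. A sequence of models is \emph{locatable} if it has pilots for which $\ep_0$, $\eta$, $n\delta$ and $\beta$ all tend to zero.
\end{defn}

Sections \ref{s:np} and \ref{s:pca} give locatable models. A model with moving support can fail to be one.

\begin{example}
Let $P_\theta$ be uniform on $[0,\theta]$, with $\theta\in[1,2]$. If $P_\theta$ and $P_{\theta'}$ are both close to $R$ and $\eta\le1$, then $|\theta-\theta'|=O(\delta)$. Locatability would therefore give an estimator with uniform error $o_P(1/n)$. None exists, because $\TV(P_\theta^n,P_{\theta+1/n}^n)$ is bounded away from one.
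\end{example}

We need the minimax theorem in the following elementary form.

\begin{lemma}\label{lem:mm}
Let $\Theta_0$ be finite, let $\mathcal M$ be a set of mechanisms closed under finite mixtures, and let $z_\theta:\mathcal M\to\mathbb R$ be convex under mixing for each $\theta\in\Theta_0$. If $\inf_M\sum_\theta\pi_\theta z_\theta(M)\le0$ for every prior $\pi$ on $\Theta_0$, then $\inf_M\max_\theta z_\theta(M)\le0$.
\end{lemma}
\begin{proof}
The set $C=\{v:v\ge z(M)\text{ for some }M\}$ is convex. Suppose it misses the open convex set $\{v:\max_\theta v_\theta<\gamma\}$ for some $\gamma>0$. A separating hyperplane has a nonnegative normal, which we normalize to a prior $\pi$. Then $\pi\cdot v\ge\gamma$ on $C$, a contradiction.
\end{proof}

\section{Exponential Mechanism}\label{s:exp}

Fix a pilot and a prior $\pi$ on a finite set $\Theta_0\subset\Theta$. Densities are taken with respect to a measure dominating the finitely many distributions involved. Put
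\[
L_\theta(x)=\prod_{i=1}^np_\theta(x_i),\qquad m(x)=\sum_\theta\pi_\theta L_\theta(x),\qquad\pi(\theta\mid x)=\pi_\theta L_\theta(x)/m(x).
\]
In the \emph{ideal experiment}, $\theta_0\sim\pi$, then $X\sim P_{\theta_0}^n$, and then $\theta_1,\dots,\theta_k$ are drawn independently from $\pi(\cdot\mid X)$. Thus $\theta_0,\theta_1,\dots,\theta_k$ are iid given $X$.

The \emph{private experiment} has the same $\theta_0$ and $X$. We run the pilot on $X$, obtaining a distribution $R$ with density $r$. We then draw $\theta_1,\dots,\theta_k$ independently with probabilities proportional to
\begin{equation}\label{eq:mech}
\pi_\theta\,\mathbf 1\{P_\theta\approx_{\eta,\delta}R\}\exp\{\xi_X(\theta)\},\qquad
\xi_x(\theta)=\sum_{i=1}^n\left[\log\frac{p_\theta(x_i)}{r(x_i)}\right]_{-\eta}^{\eta}.
\end{equation}
The brackets denote clipping to $[-\eta,\eta]$, and a term with $r(x_i)=0$ is set to zero. If all the weights vanish, which is determined by $R$ alone, we output a fixed element. The sample is not split.

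\begin{prop}[Private Posterior Draws]\label{prop:post}
In the private experiment, $(\theta_1,\dots,\theta_k)$ is $(\ep_0+4k\eta)$-DP. The laws of $(\theta_0,X,\theta_1,\dots,\theta_k)$ in the two experiments are within $k\tau$ in total variation.
\end{prop}
\begin{proof}
Given $R$, the objective has sensitivity $2\eta$. Each draw is therefore $4\eta$-DP by Proposition \ref{prop:em}, and composition gives the first claim.

Let $\tilde p_{\theta,R}$ be $p_\theta$ clipped pointwise to $[e^{-\eta}r,e^\eta r]$, and put
\[
\tilde L_{\theta,R}(x)=\mathbf 1\{P_\theta\approx_{\eta,\delta}R\}\prod_i\tilde p_{\theta,R}(x_i).
\]
The weights in \eqref{eq:mech} are proportional to the vector $(\pi_\theta\tilde L_{\theta,R}(x))_\theta$ whenever that vector is nonzero. For nonzero nonnegative vectors $a,b$, the triangle inequality gives $\TV(a/\|a\|_1,b/\|b\|_1)\le\|a-b\|_1/\|a\|_1$. When $b=0$ the right side is one, so it bounds the distance to any distribution. Write $w(R\mid x)$ for the probabilities of the pilot. The expected distance between the law of one private draw and $\pi(\cdot\mid X)$ is then at most
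\begin{equation}\label{eq:tv}
\sum_\theta\pi_\theta\sum_R\int w(R\mid x)\,|L_\theta(x)-\tilde L_{\theta,R}(x)|\,dx.
\end{equation}

Fix $\theta$. The outputs $R$ that are not close to $P_\theta$ contribute at most $\beta$ to the inner sum. For any other $R$, the function
\[
\zeta=|\tilde p_{\theta,R}-p_\theta|=(p_\theta-e^\eta r)_++(e^{-\eta}r-p_\theta)_+
\]
has integral at most $2\delta$. Expanding the product gives
\[
|L_\theta(x)-\tilde L_{\theta,R}(x)|\le\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\ \prod_{i\in S}\zeta(x_i)\prod_{i\notin S}p_\theta(x_i).
\]
By group privacy, $w(R\mid x)\le e^{\ep_0|S|}\int w(R\mid y_S,x_{S^c})\prod_{i\in S}p_\theta(y_i)\,dy_S$. So the term indexed by $S$ contributes at most $(2\delta e^{\ep_0})^{|S|}\Pr_\theta(\hat R=R)$. Summing over $S$ and $R$ bounds \eqref{eq:tv} by $\beta+(1+2\delta e^{\ep_0})^n-1\le\tau$. For $k$ conditionally independent draws the bound is multiplied by $k$.
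\end{proof}

For distributions on a separable metric space $(\mcY,d)$, define
\[
W(\nu,\nu')=\sup_f\left\{\int f\,d\nu-\int f\,d\nu'\right\},\qquad
\omega_k(\nu)=\inf_{F}\left\{\int\big(d(y,F)\wedge1\big)\,d\nu(y)+\sqrt{\frac{\log|F|}{2k}}\right\}.
\]
Here $f$ ranges over the $1$-Lipschitz functions with values in $[0,1]$, and $F$ over the nonempty finite subsets of $\mcY$. The distance $W$ metrizes weak convergence. The quantity $\omega_k(\nu)$ measures the spread of $\nu$ and does not depend on its location.

The next result is the finite sample form of our main theorem. The model enters its bounds only through the pilot.

\begin{thm}[Utility of the Mechanism]\label{thm:finite}
Let $\mcP$ have an $(\ep_0,\eta,\delta,\beta)$-pilot with error $\tau$. Let $k\ge1$ be an integer and $\gamma>0$.
\begin{enumerate}
\item For every measurable loss $\ell:\mcX^n\times\mcY\to[0,1]$ and every $\ep\ge0$, there is an $(\ep+\ep_0+4\eta)$-DP mechanism $M$ such that, for all $\theta$,
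\[
\E_\theta\,\ell(X,M(X))\le\inf_{M'\text{ is }\ep\text{-DP}}\E_\theta\,\ell(X,M'(X))+\tau+\gamma.
\]
\item For every statistic $T$ with values in a separable metric space, there is an $(\ep_0+4k\eta)$-DP mechanism $\tilde T$ such that, for all $\theta$,
\[
W(\Law_\theta\tilde T,\Law_\theta T)\le\omega_k(\Law_\theta T)+k\tau+\gamma.
\]
\item Let $g$ map $\Theta$ to a separable Hilbert space, with totally bounded range of diameter $D$. For every estimator $T$, there is an $(\ep_0+4k\eta)$-DP mechanism $\tilde T$ such that, for all $\theta$,
\[
\E_\theta\|\tilde T-g(\theta)\|^2\le\Big(1+\frac1k\Big)\E_\theta\|T-g(\theta)\|^2+D^2k\tau+\gamma.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We first reduce to a finite prior. In part 3, project $T$ onto the closed convex hull of $g(\Theta)$, which does not increase its risk, and consider only mechanisms with values in this hull. All losses are now bounded. Since $\TV(P^n,Q^n)\le n\TV(P,Q)$, both sides of each inequality are Lipschitz in $P_\theta$, and in $g(\theta)$ for part 3, uniformly over mechanisms. It therefore suffices to prove the inequalities, with $\gamma/2$ in place of $\gamma$, on a sufficiently fine finite net $\Theta_0$. Each left side is convex in the mechanism. By Lemma \ref{lem:mm}, it suffices to prove the $\pi$-average of each inequality, with arbitrarily small $\gamma$, using a mechanism that may depend on the prior $\pi$.

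Each mechanism below is built from the private draws \eqref{eq:mech}. We analyze it in the ideal experiment. By Proposition \ref{prop:post}, the return to the private experiment costs at most $\tau$, $k\tau$ and $D^2k\tau$ in the three parts.

\emph{Part 1.} For each $u\in\Theta_0$ choose an $\ep$-DP mechanism $M_u$ within $\gamma$ of the infimum at $u$. Take one draw and release $M_{\theta_1}(X)$. Composition gives the stated budget. The pairs $(\theta_1,X)$ and $(\theta_0,X)$ have the same law, so the expected loss is $\sum_u\pi_u\E_u\ell(X,M_u(X))$, as required.

\emph{Part 2.} For each $u\in\Theta_0$ choose $F_u$ within $\gamma$ of the infimum defining $\omega_k(\Law_uT)$. Let $S$ be the point of $F_{\theta_1}$ nearest to $T(X)$, with ties broken in a fixed order. Again using that $(\theta_1,X)$ has the law of $(\theta_0,X)$,
\begin{equation}\label{eq:quant}
\E[d(S,T)\wedge1]=\sum_u\pi_u\E_u[d(T,F_u)\wedge1].
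\end{equation}
Condition on $\theta_1=u$ and write $\theta_{k+1}=\theta_0$. Now $S$ is a function of $X$, and $\theta_2,\dots,\theta_{k+1}$ are iid given $X$. By exchangeability and the chain rule for mutual information,
\[
\sum_{j=1}^kI(S;\theta_0\mid\theta_2,\dots,\theta_j)
=\sum_{j=1}^kI(S;\theta_{j+1}\mid\theta_2,\dots,\theta_j)
=I(S;\theta_2,\dots,\theta_{k+1})\le\log|F_u|.
\]
Choose $j(u)$ so that the corresponding term on the left is at most $k^{-1}\log|F_u|$.

Draw $\tilde T$, with fresh randomness, from the conditional law of $S$ given $\theta_1,\dots,\theta_{j(\theta_1)}$ in the ideal experiment. On tuples of probability zero, define it arbitrarily. This kernel is determined without looking at the database, so $\tilde T$ is a postprocessing of the draws.

Given $\theta_1=u$, the chosen mutual information is the Kullback--Leibler divergence between the laws of $(\theta_0,\theta_2,\dots,\theta_{j(u)},S)$ and $(\theta_0,\theta_2,\dots,\theta_{j(u)},\tilde T)$. By Pinsker's inequality these laws are within $\sqrt{\log|F_u|/(2k)}$ in total variation. Together with \eqref{eq:quant}, this shows that for any $1$-Lipschitz functions $f_\theta$ with values in $[0,1]$,
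\[
\E[f_{\theta_0}(\tilde T)-f_{\theta_0}(T)]\le\sum_u\pi_u\,\omega_k(\Law_uT)+\gamma.
\]
Pass to the private experiment, and then take the supremum over each $f_\theta$ separately.

\emph{Part 3.} Release $\tilde T=k^{-1}\sum_{j=1}^kg(\theta_j)$. Since $g(\theta_0),\dots,g(\theta_k)$ are iid given $X$,
\[
\E\|\tilde T-g(\theta_0)\|^2=\Big(1+\frac1k\Big)\E\big\|\E[g(\theta_0)\mid X]-g(\theta_0)\big\|^2\le\Big(1+\frac1k\Big)\E\|T-g(\theta_0)\|^2.\qedhere
\]
\end{proof}

In part 1 the infimum is taken separately at each $\theta$. The competitor may therefore choose its base measure, centering, clipping level and smoothing with full knowledge of the distribution.

For the asymptotic form, let $T_n$ take values in a separable metric space $(\mcY_n,d_n)$. The rate is built into the metric, the standard case being $d_n(y,y')=a_n\|y-y'\|$.

\begin{defn}[Tight and Stable Statistics]
Fix a sequence $\theta_n\in\Theta_n$. We call $T_n$ \emph{tight} along $\theta_n$ if for every $\rho>0$ there is an $N$ such that, for all large $n$, some $N$ balls of radius $\rho$ contain $T_n$ with probability at least $1-\rho$. We call $T_n$ \emph{stable} along $\theta_n$ if, for every $\rho>0$, every $s\ge1$ and all large $n$, there is a set $G\subset\mcX^n$ of probability at least $1-\rho$ such that
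\[
x,x'\in G\ \text{ and }\ d_H(x,x')\le s\quad\Longrightarrow\quad d_n(T_n(x),T_n(x'))\le\rho.
\]
\end{defn}

\begin{thm}[Privacy at No Asymptotic Cost]\label{thm:main}
Let the models be locatable, with pilot errors $\tau_n$. Let $\ep>0$, and let $T_n$ be any statistics.
\begin{enumerate}
\item There are $\ep$-DP mechanisms $\tilde T_n$ such that $W(\Law_{\theta_n}\tilde T_n,\Law_{\theta_n}T_n)\to0$ for every sequence $\theta_n$ along which $T_n$ is tight.
\item Suppose $T_n$ estimates $g_n$, with $g_n$ and $D_n$ as in Theorem \ref{thm:finite}(3). There are integers $k_n\to\infty$, with $k_n\le n$ and $k_n\tau_n\to0$, and $\ep$-DP mechanisms $\tilde T_n$ such that, for all large $n$ and all $\theta\in\Theta_n$,
\[
\E_\theta\|\tilde T_n-g_n(\theta)\|^2\le(1+1/k_n)\,\E_\theta\|T_n-g_n(\theta)\|^2+D_n^2k_n\tau_n+e^{-n}.
\]
\item There are $\ep$-DP mechanisms $\tilde T_n$ such that, for every sequence $\theta_n$ along which $T_n$ is tight, the following are equivalent:
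\begin{enumerate}
\item $d_n(\tilde T_n,T_n)\to0$ in probability;
\item $d_n(M_n,T_n)\to0$ in probability for some $\ep'<\infty$ and some $\ep'$-DP mechanisms $M_n$, which may depend on $\theta_n$;
\item $T_n$ is stable along $\theta_n$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
We may use a constant mechanism for finitely many $n$. Take $\gamma=e^{-n}$, and let $k_n\le n$ tend to infinity so slowly that $k_n(\eta_n+\tau_n)\to0$. Part 2 is then Theorem \ref{thm:finite}(3). Tightness gives $\limsup\omega_{k_n}(\Law_{\theta_n}T_n)\le2\rho$ for every $\rho>0$, so part 1 follows from Theorem \ref{thm:finite}(2).

For part 3, obtain $\tilde T_n$ from Theorem \ref{thm:finite}(1), with loss $\ell(x,y)=d_n(T_n(x),y)\wedge1$ and competitor budget $\ep/2$. Clearly (a) implies (b).

Assume (b), fix $\rho$ and $s$, and let
\[
G=\{x:\Pr(d_n(M_n(x),T_n(x))>\rho/2)\le e^{-s\ep'}/3\}.
\]
By Markov's inequality the probability of $G$ tends to one. If $x,x'\in G$ and $d_H(x,x')\le s$, group privacy shows that $M_n(x')$ lies within $\rho/2$ of both $T_n(x)$ and $T_n(x')$ with probability at least $1/3$. This proves (c).

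Assume (c). It suffices to construct $(\ep/2)$-DP competitors, depending on $\theta_n$, with arbitrarily small loss. Fix $\rho<1/3$, and let $y_1,\dots,y_N$ be the centers given by tightness. Choose $s$ with $Ne^{-\ep s/4}\le\rho$, and let $G$ be given by stability. By inner regularity there are compact sets
\[
G_j\subset G\cap\{x:d_n(T_n(x),y_j)\le\rho\}
\]
whose union has probability at least $1-3\rho$. Discard the empty ones. The objective $\xi_x(j)=-d_H(x,G_j)$ has sensitivity one. It is measurable because Hamming neighborhoods of compact sets are closed. Apply Proposition \ref{prop:em} with the uniform base measure and budget $\ep/2$, and release the selected $y_j$. If $x\in\bigcup_jG_j$, the selected index has $d_H(x,G_j)\le s$ with probability at least $1-\rho$, and then $d_n(T_n(x),y_j)\le2\rho$. The expected loss is thus at most $6\rho$, which proves (a).
\end{proof}

\begin{example}
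If $a_n(T_n-g(\theta))$ converges in law in a separable Banach space, then $T_n$ is tight for $d_n=a_n\|\cdot\|$. Since $W$ is invariant under a common translation, part 1 gives the same limit for $a_n(\tilde T_n-g(\theta))$. The convergence need not be uniform in $\theta$, and it is also preserved along local alternatives. Taking $\mcY=\{0,1\}$ shows that every test has an $\ep$-DP version whose power function differs from its own by $o(1)$, uniformly over the model.
\end{example}

\begin{example}
Suppose $T_n=g(\theta)+n^{-1}\sum_i\phi_\theta(X_i)+o_P(n^{-1/2})$ in a separable Hilbert space, where $\E_\theta\phi_\theta=0$ and $\E_\theta\|\phi_\theta\|^2<\infty$. Then $T_n$ is tight at rate $\sqrt n$ by the central limit theorem. It is stable because $\max_i\|\phi_\theta(X_i)\|=o_P(\sqrt n)$: take $G$ to be the set where this maximum and the remainder are small. Hence $\sqrt n(\tilde T_n-T_n)\to0$ in probability, with no knowledge of $\phi_\theta$ and no condition on the bias. In contrast, $T_n=X_1$ with uniform data on $[0,1]$ is tight but not stable. Its law can be reproduced, but its value cannot.
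\end{example}

\begin{remark}
These results do not conflict with the central limit theorem of \citet{akrs}. That theorem concerns one draw, a fixed base measure and constant sensitivity. In \eqref{eq:mech} the sensitivity tends to zero while the curvature of the likelihood is retained.
\end{remark}

\section{Exponential Mechanism continued: Necessity}\label{s:nec}

We now show that locatability is exactly the condition under which knowledge of the distribution is of no use to a private mechanism. It is also exactly the condition under which posterior sampling is asymptotically private for every prior.

\begin{thm}[Characterization]\label{thm:iff}
For a sequence of models, the following are equivalent.
\begin{enumerate}
\item[(A)] The models are locatable.
\item[(B)] There are $\ep_n,\tau_n\to0$ such that, for every output space $\mcY$, every loss $\ell:\mcX^n\times\mcY\to[0,1]$ and every $\ep\ge0$, some $(\ep+\ep_n)$-DP mechanism $M$ satisfies
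\[
\E_\theta\,\ell(X,M(X))\le\inf_{M'\text{ is }\ep\text{-DP}}\E_\theta\,\ell(X,M'(X))+\tau_n\qquad\text{for all }\theta\in\Theta_n.
\]
\item[(C)] There are $\ep_n,\tau_n\to0$ such that, for every finitely supported prior $\pi$ on $\Theta_n$, some $\ep_n$-DP kernel $Q$ into its support satisfies $\int\TV(Q(\cdot\mid x),\pi(\cdot\mid x))\,m(x)\,dx\le\tau_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{thm:finite}(1) shows that (A) implies (B).

Assume (B). Fix $\pi$, let $\mcY$ be its support, and take $\ep=0$. The mechanism that always outputs $\theta$ is $0$-DP. So for every $\ell$ some $\ep_n$-DP kernel $Q$ satisfies
\[
\sum_\theta\int\ell(x,\theta)\,\{Q(\theta\mid x)-\pi(\theta\mid x)\}\,m(x)\,dx\le\tau_n.
\]
The joint densities $m(x)Q(\theta\mid x)$ of such kernels form a convex subset of $L^1$. Suppose its $L^1$ distance from $m(x)\pi(\theta\mid x)$ exceeded $2\tau_n$. The Hahn--Banach theorem would give a function $f$ with $|f|\le1$ separating them by more than $2\tau_n$, and $\ell=(1+f)/2$ would contradict the display. So (C) holds with $\tau_n+1/n$.

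Assume (C), with $\tau_n>0$. Write $\ep=\ep_n$ and $\rho=\tau_n^{1/3}$, and take $n$ so large that $\ep\le0.1$ and $\rho\le0.01$. Fix $\pi$ and its kernel $Q$, and let $(\theta,X,\theta')$ have density $\pi_\theta L_\theta(x)Q(\theta'\mid x)$. This law is within $\rho^3$ of the ideal experiment, which is symmetric in $\theta$ and $\theta'$. Exchanging them therefore changes the probability of any event by at most $2\rho^3$. We show that $P_\theta$ and $P_{\theta'}$ are close with high probability.

\emph{Step 1: good pairs.} For $u$ in the support of $\pi$, let
\[
G_u=\big\{x:L_u(x)>0,\ |\log(Q(u\mid x)/\pi(u\mid x))|\le\rho\big\}.
\]
We have $\E|1-Q(\theta\mid X)/\pi(\theta\mid X)|\le2\rho^3$, and the integrand is at least $\rho/2$ when $X\notin G_\theta$. So $\Pr(X\notin G_\theta)\le4\rho^2$, and by the approximate symmetry $\Pr(X\notin G_\theta\cap G_{\theta'})\le9\rho^2$. Call a pair $(u,v)$ \emph{good} if it has positive probability and
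\[
\Pr(X\notin G_u\cap G_v\mid\theta=u,\theta'=v)\le\rho.
\]
By Markov's inequality, $(\theta,\theta')$ is good with probability at least $1-9\rho$.

\emph{Step 2: the likelihood ratio of a good pair is nearly constant.} Fix a good pair. Put $G=G_u\cap G_v$ and $h=\log(p_u/p_v)$, with $h=0$ where both densities vanish. On $G$ every $h(x_i)$ is finite, and $\sum_ih(x_i)$ is within $2\rho$ of $\log\{Q(u\mid x)/Q(v\mid x)\}-\log(\pi_u/\pi_v)$. Privacy of $Q$ gives
\begin{equation}\label{eq:osc}
|h(x_i)-h(x_i')|\le c:=2\ep+4\rho\qquad\text{if $x,x'\in G$ differ only in coordinate $i$.}
\end{equation}
The conditional law $\kappa$ of $X$ given the pair has density proportional to $L_u(x)Q(v\mid x)$. Hence under $\kappa$ each coordinate, given the others, has a density between $e^{-\ep}$ and $e^\ep$ with respect to $P_u$. Let $a$ be a median of $h$ under $P_u$. It is finite, since otherwise $\kappa(G^c)\ge e^{-\ep}/2>\rho$.

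Let $A=\{h>a+c\}$ and suppose $\alpha=P_u(A)>0$. Draw $X\sim\kappa$ and an independent uniform index $I$. Form $X'$ by replacing $X_I$ with an independent draw from $P_u(\cdot\mid A)$. Let $N(x)=\#\{i:x_i\in A\}$. By the bounds on the conditional densities, the law of $X'$ has density at most $e^\ep N/(n\alpha)$ with respect to $\kappa$, and $\E_\kappa N^2\le e^{2\ep}(n\alpha+n^2\alpha^2)$. The event $h(X_I)\le a$ has probability at least $e^{-\ep}/2$. By \eqref{eq:osc}, it forces $X\notin G$ or $X'\notin G$. The Cauchy--Schwarz inequality now gives
\[
\frac{e^{-\ep}}2\le\rho+\frac{e^\ep}{n\alpha}\E_\kappa[N\mathbf 1_{G^c}]\le\rho+e^{2\ep}\sqrt{\rho+\frac{\rho}{n\alpha}}.
\]
With $\ep\le0.1$ and $\rho\le0.01$, this implies $n\alpha\le9\rho$. The same argument applies to $\{h<a-c\}$. Thus the set $E_{uv}=\{|h-a|\le c\}$ satisfies $P_u(E_{uv})\ge1-\delta$, where $\delta=18\rho/n$.

\emph{Step 3: the constant is nearly zero.} With probability at least $1-9\rho-e^\ep\delta\ge1-29\rho$, the pair $(\theta,\theta')$ is good and $X_1\in E_{\theta\theta'}$. By the approximate symmetry, this event and its mirror image both occur with probability at least $1-59\rho$. In that case $E_{\theta\theta'}$ and $E_{\theta'\theta}$ intersect, so $h$ oscillates by at most $4c$ on their union $E$. Both $P_\theta(E)$ and $P_{\theta'}(E)$ lie in $[1-\delta,1]$. The logarithm of their ratio therefore has absolute value at most $2\delta$, and it lies between $\inf_Eh$ and $\sup_Eh$. Hence $|h|\le\eta:=4c+2\delta$ on $E$, and $P_\theta\approx_{\eta,\delta}P_{\theta'}$.

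\emph{Step 4: removing the prior.} Apply Lemma \ref{lem:mm} on a finite $n^{-2}$-net of the model, to the $\ep$-DP mechanisms with values in the net. Take $z_\theta$ to be the probability of an output not close to $P_\theta$, minus $59\rho$. This gives one mechanism that fails with probability at most $60\rho$ at every net point. On the whole model it is an $(\ep,\ \eta,\ \delta+e^\eta n^{-2},\ 60\rho+1/n)$-pilot, which proves (A).
\end{proof}

\section{DP Nonparametric Estimation}\label{s:np}

Locatability can be checked with covering numbers. The selection step below is private minimum distance estimation \citep{bksw,aak}; we include its short proof.

\begin{prop}\label{prop:net}
Suppose $\mcP$ contains a $t$-net of size $N$ in total variation. Suppose also that any $P,P'\in\mcP$ with $\TV(P,P')\le6t$ satisfy $P\approx_{\eta,\delta}P'$. Then $\mcP$ has a $(t,\eta,\delta,3N^2e^{-nt^2/2})$-pilot.
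\end{prop}
\begin{proof}
Let $P_1,\dots,P_N$ be the net, and let $A$ range over the sets $\{p_i>p_j\}$. Apply Proposition \ref{prop:em} with budget $t$, the uniform base measure and the objective
\[
\xi_x(j)=-\max_A\big|nP_j(A)-\#\{i:x_i\in A\}\big|,
\]
which has sensitivity one. Let $P_{j^*}$ be within $t$ of $P_\theta$. By Hoeffding's inequality, $\xi_X(j^*)\ge-2nt$ except with probability $2N^2e^{-2nt^2}$. The selected $j$ then has $\xi_X(j)\ge-3nt$ except with probability $Ne^{-nt^2/2}$. On these events $\TV(P_j,P_{j^*})\le5t$, and so $\TV(P_j,P_\theta)\le6t$.
\end{proof}

\begin{example}
Suppose the log-densities of a fixed model form a compact subset of $L^\infty$. By compactness, closeness in total variation implies uniform closeness of the log-densities. Letting $t\to0$ slowly shows that the model is locatable, with $\delta=0$ and $\tau_n\le e^{-\sqrt n}$ for large $n$. An increasing union of such models can be exhausted slowly by a locatable sequence. So a single sequence of mechanisms preserves the limit law of a given statistic at every positive H\"older continuous density on $[0,1]^d$, whatever its exponent and norm.
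\end{example}

Theorem \ref{thm:finite} also allows the budget to vanish, and for smooth densities it gives the correct threshold.

\begin{thm}[Sharp Threshold]\label{thm:holder}
Fix $s>0$ and $\Lambda\ge2$. Let $\mcP$ consist of the densities on $[0,1]^d$ with H\"older norm $\|p\|_{C^s}\le\Lambda$ and $p\ge1/\Lambda$. Put
\[
\psi_n=(\log n/n)^{s/(2s+d)}.
\]
If $\ep_n/\psi_n\to\infty$, then parts 1 and 2 of Theorem \ref{thm:main} hold with budget $\ep_n$, and $k_n\tau_n=O(n^{-c})$ for any prescribed $c>0$. If $\ep_n/\psi_n\to0$, then there is a statistic for which both parts fail for all $\ep_n$-DP mechanisms.
\end{thm}
\begin{proof}
Partition the cube into cells of side $h\asymp\psi_n^{1/s}$, so that $nh^d\asymp\psi_n^{-2}\log n$. Take an orthonormal basis of the polynomials of degree at most $\lfloor s\rfloor$ on the unit cube, and transfer it to each cell without changing its sup norm. The vector of sample sums of these functions has $\ell_1$ sensitivity $O(1)$. Release it with Laplace noise at budget $\ep_0=\psi_n$.

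By Bernstein's inequality and the Laplace tail bound, with probability $1-O(n^{-c-1})$ every entry is within $O(\sqrt{nh^d\log n}+\psi_n^{-1}\log n)$ of its mean. Dividing by $nh^d$ estimates the piecewise polynomial projection of $p$ to within $O(\psi_n)$ in sup norm. That projection is within $O(h^s)=O(\psi_n)$ of $p$. Rounding to a finite sup norm $\psi_n$-net of $\mcP$ gives a pilot with $\eta=O(\psi_n)$ and $\delta=0$. If $\ep_n/\psi_n\to\infty$, we can take $k_n\to\infty$ with $k_n\le n$ and $\ep_0+4k_n\eta\le\ep_n$. The first claim follows from Theorem \ref{thm:finite}.

For the converse take $h\sim b\psi_n^{1/s}$, with $1/h$ an integer and $b$ a large constant. Let $x_1,\dots,x_N$ be the lower corners of the $N=h^{-d}$ cells. Fix a nonzero smooth function $\phi$ of mean zero, supported inside the unit cube and small enough that
\[
p_j(x)=1+h^s\phi((x-x_j)/h)
\]
belongs to $\mcP$. Distinct $p_j$ have Hellinger affinity at most $1-c_1h^{2s+d}$. So the maximum likelihood index $\hat\jmath$ errs with probability at most $N\exp(-c_1nh^{2s+d})$, which tends to zero for large $b$. Let $e_j$ be orthonormal vectors and put $T_n=e_{\hat\jmath}$. Set $g_n(p_j)=e_j$, and $g_n=0$ on the rest of the model. Uniformly over the $p_j$, the statistic $T_n$ is tight and its risk tends to zero.

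Each $p_j$ is within $t=c_2h^{s+d}$ of the uniform density in total variation, and $nt\asymp\psi_n^{-1}\log n$. A sample from $p_j$ can therefore be coupled with a uniform sample so that their Hamming distance is at most $2nt$ with probability $1-o(1)$. The balls $B_j$ of radius $1/2$ about the $e_j$ are disjoint. By group privacy, any $\ep_n$-DP mechanism $M$ satisfies
\[
\frac1N\sum_{j=1}^N\Pr\nolimits_{p_j}(M(X)\in B_j)\le\frac{e^{2\ep_nnt}}N+o(1).
\]
The right side tends to zero, because $\ep_nnt=o(\log n)$ and $\log N\asymp\log n$. Thus at some $p_j$ the output misses $B_j$ with probability tending to one, and neither the law nor the risk of $T_n$ is matched.
\end{proof}

\section{DP Functional Principal Components}\label{s:pca}

We consider Gaussian curves observed with noise. Record $i$ consists of the times $t_{ij}$ and the values
\[
Y_{ij}=Z_i(t_{ij})+\sigma e_{ij},\qquad j=1,\dots,r.
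\]
The $Z_i$ are iid Gaussian processes on $[0,1]$ with mean $\mu$ and covariance function $K$, and the $e_{ij}$ are independent standard normal errors. Privacy protects a subject's entire record.

Fix $\alpha>0$, $\Lambda\ge1$ and an integer $J\ge1$. The parameter $\theta=(\mu,K,\sigma^2)$ satisfies $\|\mu\|_{C^\alpha}\le\Lambda$, $\|K\|_{C^\alpha}\le\Lambda$ and $1/\Lambda\le\sigma\le\Lambda$. We assume the $J$th and $(J+1)$th eigenvalues of $K$ differ by at least $1/\Lambda$. Let $\Pi_\theta$ be the projection onto the first $J$ eigenfunctions. We allow two designs.
\begin{itemize}
\item \emph{Common grid:} the times are fixed and shared, and $r=O(n^a)$ for some $a<\max(1,\alpha)/2$.
\item \emph{Sparse design:} $r\ge2$ is fixed, and the times are iid uniform and independent of everything else.
\end{itemize}

The following lemma is independent of the dimension.

\begin{lemma}\label{lem:gauss}
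Let $P,P'$ be nondegenerate Gaussian distributions on $\mathbb R^r$ with $\TV(P,P')\le t\le1/600$. For every $q\ge2$ we have $P\approx_{\eta,\delta}P'$ with $\eta=1200eqt$ and $\delta=e^{-q}$.
\end{lemma}
\begin{proof}
The function $h=\log(p/p')$ is a polynomial of degree at most two. Under $P$, hypercontractivity gives $\|h\|_q\le(q-1)\|h\|_2$ for $q\ge2$ \citep[Chapter 5]{janson}. Using the fourth moment, the Paley--Zygmund inequality gives $P(|h|\ge\|h\|_2/2)\ge1/144$. Also $\E_P|1-e^{-h}|\le2t$, so $|1-e^{-h}|\le300t$ except with probability $1/150$, and on that event $|h|\le600t$. The two events intersect, so $\|h\|_2\le1200t$. Markov's inequality now gives $P(|h|>\eta)\le e^{-q}$. The same argument applies under $P'$.
\end{proof}

\begin{thm}\label{thm:fpca}
Under either design the model is locatable, with $\tau_n=O(n^{-c})$ for every $c$, so Theorem \ref{thm:main} applies. In particular, let $\ep>0$, let $\hat\Pi_n$ be any estimator whose values are rank $J$ projections, and use the Hilbert--Schmidt norm.
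\begin{enumerate}
\item For any rate $a_n$, there are $\ep$-DP projections $\tilde\Pi_n$ such that $a_n(\tilde\Pi_n-\Pi_\theta)$ has the same limit law as $a_n(\hat\Pi_n-\Pi_\theta)$, at every $\theta$ where the latter converges.
\item There are $\ep$-DP operators $\tilde\Pi_n$ such that, uniformly in $\theta$ and for every $c$,
\[
\E_\theta\|\tilde\Pi_n-\Pi_\theta\|^2\le(1+o(1))\,\E_\theta\|\hat\Pi_n-\Pi_\theta\|^2+O(n^{-c}).
\]
\item There are $(\ep+o(1))$-DP projections $\tilde\Pi_n$ such that, uniformly in $\theta$ and for every $c$,
\[
\E_\theta\|\tilde\Pi_n-\hat\Pi_n\|^2\le\inf_M\E_\theta\|M(X)-\hat\Pi_n\|^2+O(n^{-c}),
\]
where $M$ ranges over all $\ep$-DP mechanisms whose values are rank $J$ projections.
\end{enumerate}
\end{thm}
\begin{proof}
Given the times, the observations are Gaussian with covariance at least $\Lambda^{-2}I$. If two parameters are within $u$ in sup norm, the mean vectors differ by at most $\sqrt r\,u$, and the covariance matrices by at most $2ru$ in Frobenius norm. The formula for the Gaussian Kullback--Leibler divergence and Pinsker's inequality bound the total variation distance by $Cru$, where $C$ depends only on $\Lambda$. In particular the model is totally bounded.

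For the common grid, take $t=(\log n)^{-2}$. We may cover either the entries of the mean vector and covariance matrix, or the H\"older balls. The latter have sup norm entropy $O(u^{-2/\alpha})$ at radius $u$ \citep[Theorem 2.7.1]{vw}. This gives a $t$-net with
\[
\log N=O\big(\min\{r^2\log(r/t),\,(r/t)^{2/\alpha}\}\big)=o(nt^2).
\]
Apply Proposition \ref{prop:net}, using Lemma \ref{lem:gauss} with $q=(\log n)^{3/2}$. The resulting pilot has $\eta=O((\log n)^{-1/2})$, and $\delta$ and $\beta$ are $O(n^{-c})$ for every $c$.

For the sparse design, cut $[0,1]$ into $b=\lceil n^{1/10}\rceil$ equal cells and clip the observations to $[-\log n,\log n]$. Sum $Y_{i1}$ and $Y_{i1}^2$ according to the cell of $t_{i1}$, and sum $Y_{i1}Y_{i2}$ according to the cells of $(t_{i1},t_{i2})$. These sums have $\ell_1$ sensitivity $O(\log^2n)$. Release them with Laplace noise at budget $n^{-1/2}$.

By Hoeffding's inequality and the Laplace tail bound, all the noisy sums are within $O(\sqrt n\log^4n)$ of their means, except with probability $O(b^2e^{-\log^2n})$. Clipping changes these means by $o(1)$. Dividing by $n/b$ or $n/b^2$ therefore estimates the functions
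\[
\mu(s),\qquad K(s,s)+\mu(s)^2+\sigma^2,\qquad K(s,s')+\mu(s)\mu(s')
\]
uniformly to within $O(n^{-\min(\alpha,1)/10})$. This determines $\theta$ to the same accuracy, and we round the estimate to a finite $1/n$-net of the parameter set. For large $n$ and every choice of times, the true and estimated conditional laws are then within $(\log n)^{-2}$ in total variation. Apply Lemma \ref{lem:gauss} as before, and integrate over the times.

The three numbered claims now follow from Theorems \ref{thm:finite} and \ref{thm:main}. For the second, the eigengap makes $\Pi_\theta$ a continuous function on a compact parameter set, so its range is compact. For the third, use the loss $\|y-\hat\Pi_n(x)\|^2/(2J)$, which lies in $[0,1]$.
\end{proof}

The infimum in part 3 includes the FPCA mechanism of \citet{akrs}, applied to curves reconstructed from individual records and scaled into the unit ball. It includes that mechanism with the best covariance operator for its base measure at each $\theta$. In this model, the base measure can thus be learned at vanishing cost.

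\section{Discussion}\label{s:disc}

In a locatable model, one private consistent estimate of the distribution is enough to carry limit laws and risk functions over to pure DP. For a tight statistic, the only obstacle to negligible noise is its dependence on individual records. Neither the dimension of the parameter nor the form of the estimator matters.

There are three limitations. First, these are existence theorems. The base measures come from a minimax argument on a net that may be enormous, and we offer no efficient algorithm. Second, accuracy requires the model. We do not cover fully observed curves with an unrestricted distribution, where the candidate laws can be mutually singular. Third, Theorem \ref{thm:iff} shows that locatability is necessary for free tuning and for private posterior sampling, but not that it is necessary for the conclusions about limit laws and risks. Finding the exact condition for those two conclusions remains open.

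\end{document}
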